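\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,framed}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\iu}{\mathrm{i}}
\renewcommand{\vec}{\mathrm{vec}}

\begin{document}
\title{An elementary proof of Kirchner's limit theorem\\ for INAR($p$) estimation}
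\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof that the conditional least-squares
estimator of a multivariate INAR($p$) sequence is consistent and
asymptotically normal. This theorem underlies the Hawkes estimation procedure
of \citet{kirchner17}. Given the past, the counts are Poisson, and we use
three elementary properties of that distribution. Its atom at zero yields a law
of large numbers. Its third moment, which is at most $(1+\lambda)^3$, yields
all the integrability we need. Its characteristic function yields the normal
limit. The proof requires no eighth moments, no contraction argument, and no
martingale central limit theorem. It also shows that consistency holds almost
surely and that the original assumption on the design matrix is redundant.

\smallskip\noindent
Keywords: Hawkes process; integer-valued autoregressive time series;
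conditional least squares; asymptotic normality
\end{abstract}

\section{Introduction}
In this paper, we reprove the main theorem of \citet{kirchner17}; see
Theorem~\ref{inference} for the statement and Section~\ref{intuition} for the
idea. Kirchner estimates a Hawkes process by counting its events in bins and
fitting an integer-valued autoregressive model, the INAR($p$) model, to these
counts. His confidence bounds rest on the limit distribution of the conditional
least-squares (CLS) estimator in that model. We derive this distribution
directly from the Poisson form of the transitions. The only limit theorem for
dependent variables that we quote is the ergodic theorem for Markov chains on a
countable set.

The Hawkes process goes back to \citet{hawkes71}. For the INAR($p$) model and
its multivariate version, see \citet{du91} and \citet{latour97}; the link with
Hawkes processes is due to \citet{kirchner16}. A general theory of CLS
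estimation is given in \citet{klimko78}. More recent work on least squares
includes \citet{wang24} for univariate models of infinite order and
\citet{poignard26} for parametric Hawkes models. Apart from
\citet{kirchner17}, the work closest to ours is \citet{debaly19} on ergodicity
and moments of count autoregressions.

We proceed as follows. Section~\ref{model} introduces the model and states the
two properties that we need. Section~\ref{estimator} states the theorem,
compares our proof with the alternatives, and names the ideas that we borrow.
Section~\ref{refinements} adds a complement on the limit covariance, and
Section~\ref{conclusion} concludes. The complete proof of the theorem is in
Appendix~\ref{proofs}.

\section{INAR($p$) sequences}\label{model}
In this section, we define the model, reduce it to its conditional law, and
record what follows from this law.

\subsection{The model}
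\begin{definition}\label{INAR}
Let $d,p\in\N$, $\bfa_0\in\R_{\geq0}^d\setminus\{0_d\}$, and
$A_1,\dots,A_p\in\R_{\geq0}^{d\times d}$. A strictly stationary $\N_0^d$-valued
sequence $(\bfX_k)_{k\in\Z}$ is a \emph{$d$-variate INAR($p$) sequence} if
\[
X_{k,i}=\varepsilon_{k,i}
+\sum_{l=1}^p\sum_{j=1}^d\sum_{r=1}^{X_{k-l,j}}\xi^{(l,i,j)}_{k,r},
\qquad k\in\Z,\ i=1,\dots,d.
\]
Here the variables $\varepsilon_{k,i}\sim\mathrm{Pois}(a_{0,i})$ and
$\xi^{(l,i,j)}_{k,r}\sim\mathrm{Pois}((A_l)_{ij})$ are mutually independent, and
those with time index $k$ are jointly independent of the past
$\F_{k-1}:=\sigma(\bfX_{k-1},\bfX_{k-2},\dots)$.
\end{definition}

Throughout, $(\bfX_k)$ is such a sequence, and $K:=\sum_{l=1}^pA_l$ has spectral
radius $\mathrm{spr}(K)<1$. Vectors are columns, $1_{d\times d}$ is the identity
matrix, $\vec$ stacks the columns of a matrix, and $\otimes$ is the Kronecker
product. We write
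\begin{gather*}
\bfB:=(A_1,\dots,A_p,\bfa_0),\qquad
\bfZ_k:=\big(\bfX_{k-1}^\top,\dots,\bfX_{k-p}^\top,1\big)^\top,\qquad
\lambda_k:=\bfB\bfZ_k,\\
\bfu_k:=\bfX_k-\lambda_k,\qquad
\bfw_k:=\vec\big(\bfu_k\bfZ_k^\top\big)=(\bfZ_k\otimes1_{d\times d})\bfu_k.
\end{gather*}
Since sums of independent Poisson variables are Poisson, Definition~\ref{INAR}
has the following consequence.
\begin{framed}
\centerline{\emph{Basic property}}
\vspace{-1ex}
\begin{equation}\label{poisson}
\text{Given $\F_{k-1}$, the $X_{k,i}$, $i=1,\dots,d$, are independent and
$\mathrm{Pois}(\lambda_{k,i})$ distributed.}
\end{equation}
\end{framed}

\subsection{Intuition of the proof}\label{intuition}
For $N\sim\mathrm{Pois}(\lambda)$, $\lambda\geq0$, and
$\psi(x):=e^{\iu x}-1-\iu x$, $x\in\R$, we have
\begin{align}
\P[N=0]&>0,\label{atom}\\
\E N^3&=\lambda^3+3\lambda^2+\lambda\leq(1+\lambda)^3,\label{cube}\\
\E e^{\iu x(N-\lambda)}&=e^{\lambda\psi(x)}.\label{cf}
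\end{align}
By \eqref{atom}, the sequence can always fall silent and start afresh. By
\eqref{cube}, the $L^3$-norms of the counts are dominated by the linear
recursion for their means, with the immigration raised by one. By \eqref{cf},
the conditional characteristic function of $\bfw_k$ is known exactly. Each
formula gives one of the three statements below.

\subsection{Averages and fluctuations}
Let $\bfV_k:=(\bfX_k,\dots,\bfX_{k-p})$ be the window of the last $p+1$
observations. Note that $\bfZ_k$ and $\bfw_k$ are functions of $\bfV_k$.

\begin{proposition}\label{averages}
\begin{itemize}
\item[(a)] If $f\geq0$ or $\E|f(\bfV_0)|<\infty$, then
$m^{-1}\sum_{k=1}^mf(\bfV_k)\to\E f(\bfV_0)$ almost surely as $m\to\infty$.
\item[(b)] $\E X_{0,i}^3<\infty$ for $i=1,\dots,d$.
\end{itemize}
\end{proposition}
\begin{proof}
We use \eqref{atom} for (a) and \eqref{cube} for (b); see
Appendix~\ref{pf_averages}.
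\end{proof}

\begin{proposition}\label{fluctuations}
The matrix $W:=\E[\bfw_0\bfw_0^\top]$ is finite and, as $m\to\infty$,
\[
\frac1{\sqrt m}\sum_{k=1}^m\bfw_k
\stackrel{\mathrm d}{\longrightarrow}\mathcal N_{d^2p+d}(0,W).
\]
\end{proposition}
\begin{proof}
We multiply the conditional characteristic functions from \eqref{cf}; see
Appendix~\ref{pf_fluctuations}.
\end{proof}

\section{The estimator}\label{estimator}
We now state the theorem and then compare our argument with other routes to it.

\subsection{Consistency and asymptotic normality}
\begin{definition}
For a sample $\bfX_1,\dots,\bfX_n$ with $n>p$, form the matrices
$\bfZ:=(\bfZ_{p+1},\dots,\bfZ_n)$ and $\bfY:=(\bfX_{p+1},\dots,\bfX_n)$. The
\emph{CLS estimator} of $\bfB$ is
\[
\hat\bfB^{(n)}:=\bfY\bfZ^\top\big(\bfZ\bfZ^\top\big)^{-1}.
\]
On the event that $\bfZ\bfZ^\top$ is singular, we give it an arbitrary fixed
value.
\end{definition}

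\begin{theorem}[{\citealp[Theorem 3.5]{kirchner17}}]\label{inference}
Let $(\bfX_k)$ be a $d$-variate INAR($p$) sequence with
$\mathrm{spr}(\sum_{l=1}^pA_l)<1$ and
\begin{equation}\label{active}
\P[X_{0,i}=0]<1,\qquad i=1,\dots,d.
\end{equation}
Then $\Gamma:=\E[\bfZ_0\bfZ_0^\top]$ is finite and invertible. As $n\to\infty$,
we have $\bfZ\bfZ^\top/(n-p)\to\Gamma$ and $\hat\bfB^{(n)}\to\bfB$ almost
surely, and
\begin{multline*}
\sqrt{n-p}\,\Big(\vec\big(\hat\bfB^{(n)}\big)-\vec(\bfB)\Big)\\
\stackrel{\mathrm d}{\longrightarrow}
\mathcal N_{d^2p+d}\Big(0,\big(\Gamma^{-1}\otimes1_{d\times d}\big)\,W\,
\big(\Gamma^{-1}\otimes1_{d\times d}\big)\Big),
\end{multline*}
where $W=\E\big[(\bfZ_0\otimes1_{d\times d})\bfu_0
\big((\bfZ_0\otimes1_{d\times d})\bfu_0\big)^\top\big]$.
\end{theorem}
\begin{proof}
We insert Propositions~\ref{averages} and~\ref{fluctuations} into the normal
equations; see Appendix~\ref{pf_inference}.
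\end{proof}

\begin{remark}
This is slightly more than the original statement, which asserts weak
consistency and assumes that $\bfZ\bfZ^\top/(n-p)$ has an invertible limit in
probability. There, consistency is stated before \eqref{active} is imposed. No
case is lost by our ordering: if \eqref{active} fails, a row of $\bfZ$ vanishes
almost surely, so the least-squares formula is undefined for every $n$.
\end{remark}

\subsection{Alternative proofs}
\subsubsection*{Overview}
\citet{kirchner17} adapts the least-squares algebra of \citet{luetkepohl05} and
applies the martingale central limit theorem of
\citet[Proposition 7.9]{hamilton94}. This calls for positive definiteness of
$W$, for eighth moments of the counts, and for ergodicity. For $d>1$, the moment
bound is only indicated, by analogy with the moment-generating-function argument
of \citet{kirchner16}. Ergodicity is deduced from irreducibility of a stacked
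chain on $\N_0^{pd}$. Since $\bfa_0$ may have zero entries, some of these states
can be unreachable; we therefore work on the support of the stationary law.

The shortest alternative that we can assemble from the literature uses the
central limit theorem for stationary ergodic martingale differences
\citep{billingsley61,ibragimov63}. It needs only ergodicity and third moments of
the counts. These can be obtained from the theory of multitype branching
processes with immigration \citep{szucs14,barczy18,kevei20} or, most directly,
from \citet{debaly19}.

\subsubsection*{Debaly--Truquet approach}
These authors construct an ergodic solution with the contraction theorem for
iterated random maps of \citet{wu04}. They bound its moments by a componentwise
Minkowski recursion and Fatou's lemma, and we borrow this scheme in
Proposition~\ref{averages}(b). Compared with their results followed by the
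Billingsley--Ibragimov theorem, our proof saves work in three places:
\begin{enumerate}
\item {\bf Ergodicity:} stationarity is part of the hypothesis, so we only have
to observe that every state leads to the zero window. This replaces the
coupling, the companion-matrix estimate, the contraction theorem, and the
identification of the given sequence with the constructed one.
\item {\bf Moments:} their one-step bounds, from Burkholder's inequality or from
a Poisson estimate of the form $(1+\delta)\lambda+b$, enlarge the coefficient
matrices. A perturbation of the spectral radius, a geometric decay estimate, and
a drift lemma follow. Inequality \eqref{cube} leaves the matrices unchanged.
Starting from the zero window, a single induction then suffices.
\item {\bf Normal limit:} identity \eqref{cf} is exact, so the remainder
estimates behind a general martingale central limit theorem reduce to one use of
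dominated convergence. We can therefore prove this step in full. A reader who
prefers to quote the Billingsley--Ibragimov theorem needs only the first
paragraph of Appendix~\ref{pf_fluctuations}.
\end{enumerate}
The individual devices are classical. Returns to the zero state are a standard
tool for branching processes with immigration; see, e.g., \citet{franke93} and
\citet{roitershtein07}. Dividing by a stopped product of conditional
characteristic functions is the method behind the principle of conditioning;
see \citet{jakubowski86} and the references there. In
Appendix~\ref{pf_inference}, we use the usual identifiability argument for
autoregressions and the same algebra as \citet{kirchner17}. Our contribution is
to show that, with \eqref{atom}--\eqref{cf}, these devices suffice.

\section{Refinements}\label{refinements}
Theorem~\ref{inference} does not assert that $W$ is nonsingular, and our proof
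does not need it. As the property matters for testing, we record it separately.

\begin{proposition}
Under the assumptions of Theorem~\ref{inference}, $W$ is positive definite.
\end{proposition}
\begin{proof}
By Appendix~\ref{pf_averages}, the support $S$ of $\bfV_0$ consists of the
windows that can be reached from the zero window. By \eqref{poisson}, a finite
path of counts after the zero window has positive probability exactly if each
positive count has a positive intensity. This property is preserved when we
prefix zeros. It is also preserved when we add two such paths of equal length,
because intensities are nondecreasing in the counts. Hence $S+S\subset S$.

Let $b=\vec(C)$, $C\in\R^{d\times(dp+1)}$, satisfy $b^\top Wb=0$, and fix $j$.
Write $(C\bfZ_0)_j=\ell(\bfV_0)$ and $\lambda_{0,j}=\mu(\bfV_0)$, with $\ell$
affine and $\mu$ nondecreasing. By \eqref{q} below, $\mu\ell^2=0$ on $S$. By
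\eqref{active}, there is a $v^*\in S$ with $\mu(v^*)>0$. So
$\ell(v^*+v)=0=\ell(v^*)$ for all $v\in S$. Thus $\ell$ is constant on $S$, with
value $\ell(v^*)=0$. Since $j$ was arbitrary, $C\bfZ_0=0$ almost surely. This
gives $C\Gamma=0$, and so $C=0$.
\end{proof}

\section{Conclusion}\label{conclusion}
The limit theory of the CLS estimator for multivariate INAR($p$) sequences
follows from three formulas for the Poisson distribution together with textbook
probability. Like the original theorem, our result concerns the INAR($p$) model
with fixed $p$. The error made in approximating the bin counts of a Hawkes
process by this model is a separate question, which we have not addressed.

\appendix
\section{Proofs}\label{proofs}
We quote two textbook facts about a stationary Markov chain on a countable set
in which every state has positive probability; see
\citet[Chapters 5 and 6]{durrett19}. First, all states are recurrent; so if $v$
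leads to $v'$, then $v'$ leads to $v$. Second, if the chain is irreducible, then
it is ergodic; so the time averages of any integrable function of the state
converge almost surely to its mean.

\subsection{Proof of Proposition~\ref{averages}}\label{pf_averages}
\emph{Proof of (a).} By \eqref{poisson}, $(\bfV_k)$ is a stationary Markov chain
on the countable set $S:=\{v:\P[\bfV_0=v]>0\}$. By \eqref{atom}, any state is
followed by $p+1$ zero vectors with positive probability. So the zero window $0$
belongs to $S$, and every state leads to it. By the two facts above, the chain
is irreducible and (a) holds for integrable $f$. If $f\geq0$ has infinite mean,
apply this to $\min(f,r)$ and let $r\to\infty$.

\medskip\noindent
\emph{Proof of (b).} Let $\Q:=\P[\,\cdot\mid\bfV_0=0]$, and let $\|\cdot\|$ be
the norm of $L^3(\Q)$. As $\{\bfV_0=0\}\in\F_0$, property \eqref{poisson} holds
under $\Q$ for $k\geq1$. So \eqref{cube} and Minkowski's inequality give
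\[
\|X_{k,i}\|\leq\|1+\lambda_{k,i}\|
\leq1+a_{0,i}+\sum_{l=1}^p\sum_{j=1}^d(A_l)_{ij}\|X_{k-l,j}\|,\qquad k\geq1.
\]
Put $\mathbf 1:=(1,\dots,1)^\top$. Since $\mathrm{spr}(K)<1$, the nonnegative
vector $c:=\sum_{r\geq0}K^r(\mathbf 1+\bfa_0)$ is finite, and it solves
$c=\mathbf 1+\bfa_0+Kc$. Under $\Q$ we have $\bfX_0=\dots=\bfX_{-p}=0$, so
induction yields $\|X_{k,i}\|\leq c_i$ for all $k\geq1$ and all $i$. The
convergence in (a) also holds $\Q$-almost surely. By Fatou's lemma,
\[
\E X_{0,i}^3=\E_{\Q}\bigg[\lim_{m\to\infty}\frac1m\sum_{k=1}^mX_{k,i}^3\bigg]
\leq c_i^3<\infty.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{fluctuations}}\label{pf_fluctuations}
Fix $b=\vec(C)$ with $C\in\R^{d\times(dp+1)}$. Then
$b^\top\bfw_k=\theta_k^\top\bfu_k$, where $\theta_k:=C\bfZ_k$ is
$\F_{k-1}$-measurable. By \eqref{poisson}, $\E[b^\top\bfw_k\mid\F_{k-1}]=0$ and
\begin{equation}\label{q}
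q_k:=\E\big[(b^\top\bfw_k)^2\mid\F_{k-1}\big]
=\sum_{j=1}^d\lambda_{k,j}\theta_{k,j}^2.
\end{equation}
This is a polynomial of degree at most three in $\bfZ_k$, so it is integrable by
Proposition~\ref{averages}(b). As $b$ is arbitrary, $W$ is finite. Moreover,
Proposition~\ref{averages}(a) gives
\begin{equation}\label{qlimit}
\frac1m\sum_{k=1}^mq_k\longrightarrow\sigma^2:=b^\top Wb
\qquad\text{almost surely.}
\end{equation}

Set $T_m:=m^{-1/2}\sum_{k=1}^mb^\top\bfw_k$. By L\'evy's continuity theorem, it
suffices to show that $\E e^{\iu T_m}\to e^{-\sigma^2/2}$. By \eqref{poisson}
and \eqref{cf},
\begin{equation}\label{exact}
\E\big[e^{\iu b^\top\bfw_k/\sqrt m}\mid\F_{k-1}\big]=e^{g_{m,k}},
\qquad g_{m,k}:=\sum_{j=1}^d\lambda_{k,j}\,\psi\big(\theta_{k,j}/\sqrt m\big).
\end{equation}
We have $|\psi(x)|\leq x^2/2$, and $\psi(x)=-x^2/2+o(x^2)$ as $x\to0$. Hence
$|g_{m,k}|\leq q_k/(2m)$ and $mg_{m,0}\to-q_0/2$ pointwise. By stationarity and
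dominated convergence,
\[
\E\bigg|\sum_{k=1}^m\Big(g_{m,k}+\frac{q_k}{2m}\Big)\bigg|
\leq\E\Big|mg_{m,0}+\frac{q_0}2\Big|\longrightarrow0.
\]
Together with \eqref{qlimit}, this shows that
$G_m:=\sum_{k=1}^mg_{m,k}\to-\sigma^2/2$ in probability.

Let $I_{m,k}$ be the indicator of the event
$\{q_1+\dots+q_k\leq m(\sigma^2+1)\}\in\F_{k-1}$, and put
\[
M_m:=\prod_{k=1}^m
\exp\Big(I_{m,k}\big(\iu b^\top\bfw_k/\sqrt m-g_{m,k}\big)\Big).
\]
Because $\sum_{k=1}^mI_{m,k}|g_{m,k}|\leq(\sigma^2+1)/2$, all factors and all
partial products are bounded in modulus by $e^{(\sigma^2+1)/2}$. By
\eqref{exact}, the $k$-th factor has conditional mean one given $\F_{k-1}$.
Therefore $\E M_m=1$. By \eqref{qlimit}, with probability tending to one we have
$I_{m,1}=\dots=I_{m,m}=1$, and then $M_m=e^{\iu T_m-G_m}$. So the uniformly
bounded variables $M_m-e^{\iu T_m+\sigma^2/2}$ tend to zero in probability.
Taking expectations gives $e^{\sigma^2/2}\,\E e^{\iu T_m}\to1$.
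\hfill$\square$

\subsection{Proof of Theorem~\ref{inference}}\label{pf_inference}
The matrix $\Gamma$ is finite by Proposition~\ref{averages}(b). Suppose it is
singular. Then $\beta_0+\sum_{l=1}^p\beta_l^\top\bfX_{-l}=0$ almost surely for
some $\beta_0\in\R$ and $\beta_1,\dots,\beta_p\in\R^d$, not all zero. Clearly
$\beta_l\neq0$ for some $l\geq1$; take the smallest such $l$. Then
$\beta_l^\top\bfX_{-l}$ is almost surely a function of earlier counts, so its
conditional variance $\sum_i\beta_{l,i}^2\lambda_{-l,i}$ given $\F_{-l-1}$
vanishes. For an $i$ with $\beta_{l,i}\neq0$, we get $\lambda_{-l,i}=0$ and
hence $X_{-l,i}=0$ almost surely. This contradicts \eqref{active}, so $\Gamma$
is invertible.

By stationarity, Propositions~\ref{averages} and~\ref{fluctuations} also apply
to sums over $k=p+1,\dots,n$. In particular,
\[
\Gamma_n:=\frac{\bfZ\bfZ^\top}{n-p}
=\frac1{n-p}\sum_{k=p+1}^n\bfZ_k\bfZ_k^\top\longrightarrow\Gamma
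\qquad\text{almost surely.}
\]
So, almost surely, $\Gamma_n$ is invertible for all large $n$. For such $n$, the
identity $\bfY\bfZ^\top=\bfB\bfZ\bfZ^\top+\sum_{k=p+1}^n\bfu_k\bfZ_k^\top$ and
the rule $\vec(UD)=(D^\top\otimes1_{d\times d})\vec(U)$, for $U$ with $d$ rows,
give
\[
\vec\big(\hat\bfB^{(n)}\big)-\vec(\bfB)
=\big(\Gamma_n^{-1}\otimes1_{d\times d}\big)\,\frac1{n-p}\sum_{k=p+1}^n\bfw_k.
\]
Since $\E\bfw_0=0$, the right-hand side tends to zero almost surely by
Proposition~\ref{averages}(a). After multiplication by $\sqrt{n-p}$, it
converges to the stated normal law by Proposition~\ref{fluctuations} and
Slutsky's lemma.
\hfill$\square$

\end{document}
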